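# SHARP ERROR BOUNDS FOR MONOTONE POLYNOMIAL SYMMETRIC CONE COMPLEMENTARITY PROBLEMS WITHOUT BD-REGULARITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Miao and Chen showed that the natural residual $r$ is a global error bound for a symmetric cone complementarity problem when the mapping is an $R_0^s$-function and every solution is $BD$-regular. We replace $BD$-regularity by a weaker condition that admits degenerate and nonisolated solutions. It gives a global Hölder bound with an explicit exponent, and their theorem is recovered with exponent one. The new condition always holds for polynomial mappings of degree at most $k$ that are monotone on the whole space. For these mappings, the distance to a nonempty solution set is $O(r^{1/N})$ on bounded sets, and it is $O(r+r^{1/N})$ everywhere under the $R_0^s$ condition. Here $N=(k+1)2^d-1$, where $d$ is the rank of the cone minus the number of its irreducible factors. This exponent is optimal for every symmetric cone and every odd $k$. When the solution set is bounded, the $R_0^s$ condition is also necessary for the global bound.

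## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with symmetric cone $\mathcal K$, and let $F:\mathbb V\to\mathbb V$ be continuous. The symmetric cone complementarity problem (SCCP) asks for a point $x$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0.$$
It is called linear (SCLCP) if $F(x)=L(x)+q$ with $L$ linear. We assume throughout that the solution set $S$ is nonempty.

We want to estimate $\operatorname{dist}(x,S)$ by the natural residual
$$r(x):=\|\phi_{\rm NR}(x,F(x))\|,\qquad \phi_{\rm NR}(x,y):=x-(x-y)_+,$$
where $z_+$ is the projection of $z$ onto $\mathcal K$. The Fischer–Burmeister merit function $\psi_{\rm FB}$ and the implicit Lagrangian $\psi_{\rm MS}$ (with parameter greater than one) both lie between positive multiples of $r^2$; see [3] and [11, Theorems 3.1 and 3.2]. Bounds in terms of $r$ therefore carry over to them.

For linear problems over $\mathbb R^n_+$, the residual is always a local Lipschitz error bound [15], and it is a global one for $R_0$-matrices [9]. For nonlinear problems over $\mathbb R^n_+$, Chen [5] studied $R_0$-type conditions. Pham and Nguyen [14] obtained Hölder bounds for arbitrary polynomial data, with exponents that decay exponentially in the dimension. Dimension-dependent exponents for polynomial conic systems appear in [7].

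Over nonpolyhedral cones, Lipschitz bounds need further assumptions, such as strict complementarity and Slater's condition [1] or constraint qualifications [19]. The main theorem of Miao and Chen [11, Theorem 5.3] gives $\operatorname{dist}(x,S)\le\kappa r(x)$ on $\mathbb V$ when $F$ is an $R_0^s$-function and the natural map is $BD$-regular at all solutions. These hypotheses force $S$ to be finite, and they exclude even $F(x)=x^3$ on $\mathbb R_+$.

Without regularity, the closest results are the error bounds for conic linear systems of Sturm [18] and Lourenço [8]; see [12] for recent estimates of the constants. Write $\mathbb V=\mathbb V_1\times\dots\times\mathbb V_m$ with simple factors, and put
$$d:=\sum_{l=1}^m(\operatorname{rank}\mathbb V_l-1).$$
By [8], every feasible linear system over $\mathcal K$ has an error bound with exponent $2^{-d}$ on bounded sets. As in [10], the solutions of a monotone SCLCP are described by a linear system over $\mathcal K\times\mathcal K$ whose violation is $O(\sqrt r)$. Combining these facts gives the exponent $2^{-2d-1}$. If $L$ is self-adjoint, one copy of $\mathcal K$ suffices and the doubling of $d$ is avoided. For general monotone $L$, the linear system can be worse than every system over $\mathcal K$ (Example 5.5).

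We prove the following results, in which
$$N(k,s):=(k+1)2^s-1 .$$

* Under a regularity condition weaker than $BD$-regularity, an $R_0^s$-function satisfies $\operatorname{dist}(x,S)\le\kappa\,(r(x)+r(x)^{1/N})$ on $\mathbb V$, with explicit $N$ (Theorem 5.1). In the setting of [11] one has $N=1$.
* Every polynomial mapping of degree at most $k$ that is monotone on $\mathbb V$ satisfies this condition with $N=N(k,d)$ (Theorem 4.4).
* The value $N(k,d)$ cannot be lowered, for any symmetric cone and any odd $k$ (Theorem 5.4).

For example, the worst-case exponent is exactly $1/(2^n-1)$ for monotone linear problems over $n\times n$ semidefinite matrices. For monotone polynomial problems of odd degree $k$, it is $1/(2k+1)$ over a second-order cone of any dimension at least three, and $1/k$ over $\mathbb R^n_+$. The main new step is Theorem 3.4, which shows that for complementary pairs the two copies of $\mathcal K$ together cost only $d$ square roots.

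Section 2 collects background. Section 3 studies orders of vanishing along arcs in $\mathcal K$. Local and global error bounds are proved in Sections 4 and 5, and Section 6 concludes.

We write $x_-:=(-x)_+$, and $x\succeq y$ means $x-y\in\mathcal K$. The largest eigenvalue of $x$ is $\omega(x)$. "Monotone" always means monotone on all of $\mathbb V$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Given a subspace $\mathcal T$, we write $P$ and $Q$ for the orthogonal projections onto $\mathcal T$ and $\mathcal T^\perp$.

## 2. Preliminaries

We use the following standard facts from [6]. Let $e$ be the unit of $\mathbb V$ and $p$ its rank. A Jordan frame $e_1,\dots,e_p$ gives an orthogonal Peirce decomposition $x=\sum_{i\le j}x_{ij}$ with $x_{ij}\in\mathbb V_{ij}$ and $\mathbb V_{ii}=\mathbb Re_i$.

**(J1)** The cone $\mathcal K$ is self-dual, and $\|u\|\le C\langle u,e\rangle$ on $\mathcal K$. A family of pairwise orthogonal primitive idempotents has at most $p$ members and extends to a Jordan frame.

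**(J2)** If $c=\sum_{i\in I}e_i$, then $\mathbb V(c):=\bigoplus_{i,j\in I}\mathbb V_{ij}$ is a Euclidean Jordan algebra with unit $c$ and cone $\mathcal K\cap\mathbb V(c)$. Its primitive idempotents are primitive in $\mathbb V$.

**(J3)** For $a_1,\dots,a_p>0$, the map $\sum x_{ij}\mapsto\sum a_ia_jx_{ij}$ is the quadratic representation of $\sum a_ie_i$. It is self-adjoint and maps $\mathcal K$ onto $\mathcal K$.

**(J4)** If $\mathbb V$ is simple and $i\ne j$, there is $v\in\mathbb V_{ij}$ with $v^2=e_i+e_j$. For real $a$, the element $u=e_i+av+a^2e_j$ satisfies $u^2=(1+a^2)u$ and so lies in $\mathcal K$.

Apply (J3) with $a_i=(\langle x,e_i\rangle+\tau)^{-1/2}$, use (J1), and let $\tau\downarrow0$. This gives
$$\|x_{ij}\|^2\le C\langle x,e_i\rangle\langle x,e_j\rangle\qquad(x\in\mathcal K).\tag{1}$$

Let $\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K:\langle x,y\rangle=0\}$. With $\rho=\phi_{\rm NR}(x,F(x))$, we have
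$$(x-\rho,\;F(x)-\rho)=\big((x-F(x))_+,\,(x-F(x))_-\big)\in\mathcal C.\tag{2}$$

**Definition 2.1** ([11]). The mapping $F$ is an *$R_0^s$-function* if the conditions
$$\|x_n\|\to\infty,\qquad (x_n)_-=o(\|x_n\|),\qquad F(x_n)_-=o(\|x_n\|)\tag{3}$$
imply $\liminf_n\omega(\phi_{\rm NR}(x_n,F(x_n)))/\|x_n\|>0$.

The "only if" part of the next lemma is [11, Lemma 5.2].

**Lemma 2.2.** *$F$ is an $R_0^s$-function if and only if $\liminf_{\|x\|\to\infty}r(x)/\|x\|>0$.*

*Proof.* Suppose $\|x_n\|\to\infty$ and $r(x_n)=o(\|x_n\|)$. Then (2) gives (3), so $F$ is not an $R_0^s$-function.

Conversely, suppose $F$ is not an $R_0^s$-function. Then some sequence satisfies (3) and $(\rho_n)_+=o(\|x_n\|)$, where $\rho_n=\phi_{\rm NR}(x_n,F(x_n))$. Take a Jordan frame that diagonalizes $x_n-F(x_n)$. By (2), each member $c$ of it is orthogonal to $x_n-\rho_n$ or to $F(x_n)-\rho_n$. Hence $\langle\rho_n,c\rangle\ge-o(\|x_n\|)$ by (3). Summing over the frame gives $\langle\rho_n,e\rangle\ge-o(\|x_n\|)$. Therefore $\langle(\rho_n)_-,e\rangle=o(\|x_n\|)$, and $r(x_n)=o(\|x_n\|)$ by (J1). □

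## 3. Growth Behavior Along Arcs

An *arc* is a map defined for small $t\ge0$ by a convergent power series in $t^{1/\sigma}$, for some positive integer $\sigma$. The *order* of a scalar arc is its least exponent with nonzero coefficient, and $\operatorname{ord}0=\infty$. We read $t^\infty$ as $0$.

Let $x(t)$ be an arc in the cone $\mathcal K$ of a simple algebra of rank $p$. The subspaces $\{u:\operatorname{ord}\langle u,x(t)\rangle\ge\mu\}$ are nested, so $\operatorname{ord}\langle u,x(t)\rangle$ takes finitely many values. We can therefore choose $e_p,e_{p-1},\dots,e_1$ in turn so that $e_i$ maximizes this order among the primitive idempotents orthogonal to $e_{i+1},\dots,e_p$. We call the result an *adapted frame*. Its *exponents* are
$$\alpha_i:=\tfrac12\operatorname{ord}\langle e_i,x(t)\rangle,\qquad 0\le\alpha_1\le\dots\le\alpha_p\le\infty .$$

**Lemma 3.1.** *In an adapted frame the following hold.*

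**(a)** *$x_{ij}(t)=O(t^{\alpha_i+\alpha_j})$.*

**(b)** *If $0\neq u\in\mathcal K\cap\mathbb V(e_1+\dots+e_i)$, then $\operatorname{ord}\langle u,x(t)\rangle\le2\alpha_i$.*

**(c)** *The mean $\hat x(t):=\int_0^1x(\theta t)\,d\theta$ satisfies $\hat x(t)\succeq\kappa\sum_it^{2\alpha_i}e_i$ for small $t>0$.*

*Proof.* Part (a) follows from (1). For (b), the spectral decomposition in $\mathbb V(e_1+\dots+e_i)$ gives $u\succeq\lambda c$ with $\lambda>0$ and $c$ a primitive idempotent orthogonal to $e_{i+1},\dots,e_p$. The choice of $e_i$ then gives the claim.

For (c), let $c$ be the sum of the $e_i$ with $\alpha_i<\infty$. We may assume $c\ne0$. By (a) the arc lies in $\mathbb V(c)$, and we work in this algebra. Let $\Delta_t$ multiply the $(i,j)$ Peirce component by $t^{\alpha_i+\alpha_j}$. By (a), $\Delta_t^{-1}x(t)$ is a bounded fractional power series, so it has a limit $x^0$ as $t\downarrow0$. By (J3), $x^0\in\mathcal K$. Dominated convergence gives
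$$\Delta_t^{-1}\hat x(t)=\int_0^1\Delta_\theta\,\Delta_{\theta t}^{-1}x(\theta t)\,d\theta\ \longrightarrow\ x^1:=\int_0^1\Delta_\theta x^0\,d\theta .$$
It suffices to show that $x^1$ is interior to the cone of $\mathbb V(c)$. Indeed, we then have $\Delta_t^{-1}\hat x(t)\succeq\kappa c$ for small $t$, and we can apply $\Delta_t$.

Suppose instead that some nonzero $u\in\mathcal K\cap\mathbb V(c)$ is orthogonal to $x^1$. Then $\langle\Delta_\theta u,x^0\rangle=0$ for all $\theta\in(0,1]$. Let $\alpha$ be the least $\alpha_i$ with $\langle u,e_i\rangle>0$. By (1), $u_{ij}=0$ unless $\alpha_i,\alpha_j\ge\alpha$. As $\theta\downarrow0$, the elements $\theta^{-2\alpha}\Delta_\theta u$ therefore converge to
$$u':=\sum_{\alpha_i=\alpha_j=\alpha}u_{ij}\in\mathcal K\setminus\{0\},$$
and $\langle u',x^0\rangle=0$. Since $\Delta_tu'=t^{2\alpha}u'$, we get
$$\langle u',x(t)\rangle=t^{2\alpha}\langle u',\Delta_t^{-1}x(t)\rangle=o(t^{2\alpha}).$$
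This contradicts (b) for the largest $i$ with $\alpha_i=\alpha$. □

The next lemma relates the exponents of two nearly orthogonal arcs. Their adapted frames need not be related in any way.

**Lemma 3.2.** *Let $x(t)$ and $y(t)$ be arcs in the cone of a simple algebra of rank $p$, with exponents $\alpha_i$ and $\beta_j$. Suppose that $\langle x(t'),y(t'')\rangle\le Ct^E$ for all small $t$ and all $t',t''\in[0,t]$. Then $\alpha_i+\beta_j\ge E/2$ whenever $i+j>p$.*

*Proof.* Let $(e_i)$ and $(f_j)$ be the adapted frames. Averaging the hypothesis and using Lemma 3.1(c), we obtain
$$Ct^E\ge\langle\hat x(t),\hat y(t)\rangle\ge\kappa\sum_{a,b}t^{2\alpha_a+2\beta_b}\langle e_a,f_b\rangle .$$
All terms of the sum are nonnegative. If $i+j>p$, then $e_1,\dots,e_i,f_1,\dots,f_j$ are not pairwise orthogonal, by (J1). So $\langle e_a,f_b\rangle>0$ for some $a\le i$ and $b\le j$. Hence $E\le2\alpha_a+2\beta_b\le2\alpha_i+2\beta_j$. □

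Now let $z(t)$ be an arc in $\mathcal K^2:=\mathcal K\times\mathcal K$. Choose an adapted frame in each of the $2m$ simple factors of $\mathbb V\times\mathbb V$. To the $i$-th member of a frame we attach the *interval*
$$(\alpha_1+\alpha_i,\ 2\alpha_i],\tag{4}$$
formed with the exponents of that factor. The interval is empty if $i=1$ or $\alpha_i=\infty$. Its right endpoint is at most twice its left endpoint.

The following lemma is a version of Sturm's facial reduction argument [18] along an arc. A related link between rates along paths and facial reduction appears in [17].

**Lemma 3.3.** *Let $\mathcal A\subset\mathbb V\times\mathbb V$ be an affine subspace and let $M>1$. Suppose that an arc $z(t)$ in $\mathcal K^2$ satisfies*
$$\operatorname{dist}(z(t),\mathcal A)=O(t^M),\qquad\operatorname{dist}(z(t),\mathcal A\cap\mathcal K^2)\ge\kappa t .$$
*Then the intervals (4) cover $(1,M]$, and $M\le2^{\dim\mathcal A}$.*

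*Proof.* For $\mu>0$, let $W_\mu$ be the subalgebra (J2) of $\mathbb V\times\mathbb V$ determined by all frame members with $\alpha_1+\alpha_i<\mu$. In each factor these members form an initial segment of the frame. Lemma 3.1(a) gives $\operatorname{dist}(z(t),W_\mu)=O(t^\mu)$. In particular, $\mathcal A_\mu:=\mathcal A\cap W_\mu$ contains $z(0)$. Since $\mathcal A$ and $W_\mu$ are intersecting affine subspaces,
$$\operatorname{dist}(z(t),\mathcal A_\mu)=O(t^\mu)\qquad(0<\mu\le M).\tag{5}$$

*Claim. If $0<\lambda\le\mu$, $1<\mu\le M$ and $\mathcal A_\lambda=\mathcal A_\mu$, then some frame member satisfies $\alpha_1+\alpha_i<\lambda$ and $2\alpha_i\ge\mu$.*

By (5) there are points $a(t)\in\mathcal A_\lambda$ with $\|a(t)-z(t)\|=O(t^\mu)$. Then $a(t)_-$ lies in $W_\lambda$ and is $O(t^\mu)$. Suppose that $\mathcal A_\lambda$ contains a relative interior point $z^\circ$ of $\mathcal K^2\cap W_\lambda$. For $\tau=Ct^\mu$ with $C$ large, we then have
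$$\frac{a(t)+\tau z^\circ}{1+\tau}\in\mathcal A\cap\mathcal K^2 .$$
This point is within $O(t^\mu)$ of $z(t)$, which is impossible because $\mu>1$.

So no such $z^\circ$ exists. Separation in $W_\lambda$ and self-duality give a nonzero $u\in\mathcal K^2\cap W_\lambda$ with $\langle u,\cdot\rangle\le0$ on $\mathcal A_\lambda$. Thus $0\le\langle u,z(t)\rangle\le Ct^\mu$. Each simple factor contributes a nonnegative term to this inner product. Take a factor in which $u$ is nonzero, and apply Lemma 3.1(b) with the largest $i$ such that $\alpha_1+\alpha_i<\lambda$. This proves the claim.

Taking $\lambda=\mu$ shows that the intervals cover $(1,M]$. For $\lambda=\mu/2$ the conclusion of the claim is impossible, so $\mathcal A_{\mu/2}\subsetneq\mathcal A_\mu$ for every $\mu\in(1,M]$. If $M>2^\nu$ with $\nu=\dim\mathcal A$, the values $\mu=M,M/2,\dots,M/2^\nu$ give a chain of $\nu+1$ strict inclusions of nonempty affine subspaces of $\mathcal A$. This is a contradiction. □

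Up to $2d$ of the intervals (4) can be nonempty. For complementary pairs, Lemma 3.2 prevents more than $d$ of them from forming a doubling chain. This is the idea of the next proof.

**Theorem 3.4.** *Let $\bar z=(\bar x,\bar y)\in\mathcal C$, let $J$ be a skew-adjoint linear map on $\mathbb V$, and let $\mathcal T$ be a subspace of $\mathbb V$. For $z=(x,y)$ put*
$$w(z):=y-\bar y-J(x-\bar x),\qquad\delta(z):=\|Q(x-\bar x)\|+\|Qw(z)\|,\qquad\varepsilon(z):=\|Pw(z)\| .$$
*Let $Z:=\{z\in\mathcal C:\delta(z)=\varepsilon(z)=0\}$ and $s:=\min\{d,\dim\mathcal T\}$. Then for each $R>0$ there is $C$ such that*
$$\operatorname{dist}(z,Z)\le C\big(\delta(z)^{1/2^s}+\varepsilon(z)^{1/(2^{s+1}-1)}\big)\qquad(z\in\mathcal C,\ \|z\|\le R).$$

*Proof. Step 1: a linear description of $Z$.* Let $z,z'\in\mathcal C$. Since $J$ is skew-adjoint,
$$\begin{aligned}0\le\langle x,y'\rangle+\langle x',y\rangle&=-\langle x-x',w(z)-w(z')\rangle\\&\le\|x-x'\|\big(\varepsilon(z)+\varepsilon(z')\big)+\big(\delta(z)+\delta(z')\big)^2 .\end{aligned}\tag{6}$$
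Define the affine subspace
$$\mathcal A:=\{z:\ Q(x-\bar x)=0,\ \ w(z)=0,\ \ \langle x,\bar y\rangle+\langle\bar x,y\rangle=0\}.$$
It contains $\bar z$, and $\dim\mathcal A\le\dim\mathcal T$. On $\mathcal A$ we have $\langle x,y\rangle=\langle x-\bar x,y-\bar y\rangle=0$. Together with (6) for $z'=\bar z$, this gives $Z=\mathcal A\cap\mathcal K^2$. The same case of (6) bounds the violation of the last equation defining $\mathcal A$, so
$$\operatorname{dist}(z,\mathcal A)\le C(\delta(z)+\varepsilon(z))\qquad(z\in\mathcal C,\ \|z\|\le R).\tag{7}$$

*Step 2: an arc along which the bound fails.* Suppose the theorem is false. Consider the bounded semialgebraic set of triples $(z,D,\lambda)$ with $z\in\mathcal C$, $\|z\|\le R$, $0<\lambda\le1$ and
$$D=\operatorname{dist}(z,Z)>0,\qquad\delta(z)\le\lambda D^{2^s},\qquad\varepsilon(z)\le\lambda D^{2^{s+1}-1}.$$
Its closure contains a point with $\lambda=0$. At that point $z\in Z$, and hence $D=0$. The curve selection lemma [4, Proposition 8.1.13] gives an analytic curve $(z(t),D(t),\lambda(t))$ that starts at this point and lies in the set for small $t>0$.

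Replace $t$ by $t^{1/\sigma}$, where $\sigma=\operatorname{ord}D$. We obtain an arc with $\operatorname{ord}D=1$ and $\eta:=\operatorname{ord}\lambda\in(0,\infty)$. Put
$$M:=2^s+\eta,\qquad E:=2^{s+1}-1+\eta .$$
Then $\delta(z(t))=O(t^M)$, $\varepsilon(z(t))=O(t^E)$ and $M\le E\le2M$. By (7), Lemma 3.3 applies. It gives $2^s<M\le2^{\dim\mathcal T}$, so $s=d$. By (6),
$$\langle x(t'),y(t'')\rangle\le Ct^E\qquad(0\le t',t''\le t).\tag{8}$$
The same bound holds in each factor $\mathbb V_l$, because all factors contribute nonnegative terms.

*Step 3: counting intervals.* Choose $\theta>1$ with $\theta2^d\le M$ and $\theta(2^{d+1}-1)\le E$. For $j=0,\dots,d$, select a frame member whose interval (4) contains $\theta2^j$. No interval contains two of these numbers, so the $d+1$ selected members are distinct. The sum $\Sigma$ of the left endpoints of their intervals satisfies
$$\Sigma<\theta(1+2+\dots+2^d)\le E.\tag{9}$$

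By the definition of $d$, there is a factor $\mathbb V_l$, of rank $p$ say, whose two frames together contain at least $p$ selected members. Suppose that $a$ of them belong to the frame of $x_l(t)$, with exponents $\alpha_i$, and $b$ to the frame of $y_l(t)$, with exponents $\beta_j$. First members of frames are never selected, so $a,b\le p-1$. Since $a+b\ge p$, we also have $a,b\ge1$. The exponents are nonnegative and nondecreasing, so
$$\Sigma\ \ge\ \sum_{i=2}^{a+1}(\alpha_1+\alpha_i)+\sum_{j=2}^{b+1}(\beta_1+\beta_j)\ \ge\ (\alpha_a+\alpha_{a+1})+(\beta_b+\beta_{b+1}).$$
Now $a+b+1>p$. By (8) and Lemma 3.2, both $\alpha_a+\beta_{b+1}$ and $\alpha_{a+1}+\beta_b$ are at least $E/2$. Hence $\Sigma\ge E$, which contradicts (9). □

## 4. Local Error Bounds

The condition that replaces $BD$-regularity asks the residual to control $x-\bar x$ only modulo a subspace. Along that subspace, $F$ must behave like a skew-adjoint linear map.

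**Definition 4.1.** Let $k\ge1$ and let $\mathcal T$ be a subspace of $\mathbb V$. The mapping $F$ is *$(k,\mathcal T)$-regular* at $\bar x\in S$ if there are a skew-adjoint $J$ and a constant $C$ such that the following hold for all $x$ near $\bar x$:

**(i)** $G(x):=F(x)-F(\bar x)-J(x-\bar x)$ satisfies $PG(x)=0$ and $\|G(x)\|\le C\|Q(x-\bar x)\|$;

**(ii)** $\|Q(x-\bar x)\|^{k+1}\le C\,r(x)\operatorname{dist}(x,S)$.

When $\mathcal T=\{0\}$, only (ii) is required. The SCCP has *order at most $N$* if at each solution $F$ is $(k,\mathcal T)$-regular for some pair with $N(k,\min\{d,\dim\mathcal T\})\le N$. The pair may depend on the solution.

To verify this condition for a monotone real analytic $F$, we use
$$\mathcal T_F:=\{h:\langle F'(x)h,h\rangle=0\text{ for all }x\}=\bigcap_x\ker\big(F'(x)+F'(x)^*\big).$$
The two sets agree because $F'(x)+F'(x)^*$ is positive semidefinite. For gradients of convex polynomials, a splitting as in part (a) below is classical; see for example [2].

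**Lemma 4.2.** *Let $F$ be monotone and real analytic on $\mathbb V$, let $\bar x\in\mathbb V$, and let $\mathcal T=\mathcal T_F$. Let $J$ be the skew-adjoint part of $F'(\bar x)$, and put $g(v):=F(\bar x+v)-F(\bar x)-Jv$.*

**(a)** *$\langle g(h),h\rangle=0$ if and only if $h\in\mathcal T$. Moreover, $Pg(v)=0$ and $g(v)=g(Qv)$ for all $v$.*

**(b)** *There is an integer $k\ge1$ such that $\langle g(v),v\rangle\ge\kappa\|Qv\|^{k+1}$ for all small $v$. If $F$ is a polynomial mapping, any $k\ge\max\{1,\deg F\}$ works.*

*Proof.* (a) The mapping $g$ is monotone, $g(0)=0$, and $g'(0)$ is self-adjoint and positive semidefinite. If $h\in\mathcal T$, integration along the segment $[0,h]$ gives $\langle g(h),h\rangle=0$.

Conversely, let $\langle g(h),h\rangle=0$. The function $t\mapsto\langle g(th),h\rangle$ is nondecreasing and vanishes at $0$ and $1$. Being analytic, it vanishes on $\mathbb R$. In particular $\langle g'(0)h,h\rangle=0$, so $g'(0)h=0$. Monotonicity at the points $v$ and $th$ gives
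$$0\le\langle g(v),v\rangle-t\langle g(v),h\rangle-\langle g(th),v\rangle\qquad(v\in\mathbb V,\ t\in\mathbb R).\tag{10}$$
The right side vanishes at $v=0$, so its gradient in $v$ vanishes there. That gradient is $-g(th)$, and hence $g(th)=0$. Letting $t\to\pm\infty$ in (10) now gives $\langle g(v),h\rangle=0$ for all $v$. Differentiating, we get $g'(v)^*h=0$ for all $v$, and so $h\in\mathcal T$.

This argument applies to every $h\in\mathcal T$, so $Pg=0$. For such $h$ we also have $g'(v)h=-g'(v)^*h=0$. Hence $g(v)=g(Qv)$.

(b) We may assume $\mathcal T\neq\mathbb V$. For a unit vector $h\in\mathcal T^\perp$, let $\pi_h(t):=\langle g(th),h\rangle$, with Taylor coefficients $a_j(h)$ at $0$. The function $\pi_h$ is nondecreasing and vanishes at $0$. By (a), it is not identically zero. The $a_j$ are continuous, so compactness of the unit sphere gives $k$ and $\kappa$ with $\max_{j\le k}|a_j(h)|\ge\kappa$ for all such $h$. In the polynomial case this holds for every $k\ge\deg F$.

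All norms on the space of polynomials of degree at most $k$ in $\theta$ are equivalent. Therefore, uniformly in $h$ and for small $t>0$,
$$\pi_h(t)=\max_{0\le\theta\le1}|\pi_h(\theta t)|\ge\kappa\max_{j\le k}|a_j(h)|t^j-Ct^{k+1}\ge\kappa' t^k .$$
Since $\langle g(v),v\rangle=\langle g(Qv),Qv\rangle$ by (a), the assertion follows. □

**Theorem 4.3.** *If the SCCP has order at most $N$, then for each bounded set $B\subset\mathbb V$ there is $C$ such that*
$$\operatorname{dist}(x,S)\le C\,r(x)^{1/N}\qquad(x\in B).$$

*Proof.* The residual is continuous and positive outside $S$. By compactness, it suffices to prove the bound near a given $\bar x\in S$, where we may assume $r\le1$. Take $k,\mathcal T,J$ from Definition 4.1 and put $s=\min\{d,\dim\mathcal T\}$. We may assume $N=N(k,s)$. Write $r=r(x)$ and $D=\operatorname{dist}(x,S)$.

If $\mathcal T=\{0\}$, then $N=k$, and (ii) gives $D^{k+1}\le CrD$. This is the required bound.

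Otherwise, we apply Theorem 3.4 with $\bar y=F(\bar x)$ to the point $z=(x-\rho,F(x)-\rho)$ from (2). Here $w(z)=G(x)-\rho+J\rho$, so (i) and (ii) give
$$\varepsilon(z)\le Cr,\qquad\delta(z)\le C\big(r+(rD)^{1/(k+1)}\big).$$
Let $(x',y')$ be a point of $Z$ nearest to $z$. As $x\to\bar x$ we have $z\to\bar z$, and so $x'\to\bar x$. Since $Q(x'-\bar x)=0$, condition (i) gives $G(x')=0$. Thus $F(x')=y'$ and $x'\in S$. Using $1\le2^s\le2^{s+1}-1\le N$ and $(k+1)2^s=N+1$, we obtain
$$D\le r+\operatorname{dist}(z,Z)\le Cr^{1/N}+C(rD)^{1/(N+1)}.$$
One of the last two terms is at least $D/2$. In either case $D\le Cr^{1/N}$. □

In part (a) of the next theorem we state semismoothness explicitly, because the proof in [11] also uses it.

**Theorem 4.4.**

**(a)** *If $x\mapsto\phi_{\rm NR}(x,F(x))$ is semismooth and $BD$-regular at every solution, then the SCCP has order at most $1$.*

**(b)** *If $F$ is a monotone polynomial mapping of degree at most $k$, where $k\ge1$, then the SCCP has order at most $N(k,s)$ with $s=\min\{d,\dim\mathcal T_F\}$. If $F$ is monotone and real analytic, the same holds for some integer $k\ge1$.*

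*Proof.* (a) By [13, Proposition 3], $r(x)\ge\kappa\|x-\bar x\|$ near each $\bar x\in S$. So $\bar x$ is an isolated solution and $\operatorname{dist}(x,S)=\|x-\bar x\|$ near it. Hence $F$ is $(1,\{0\})$-regular at $\bar x$, and $N(1,0)=1$.

(b) Fix $\bar x\in S$ and use the notation of Lemma 4.2. Condition (i) follows from part (a) of that lemma. For any $x'\in S$, complementarity gives
$$\langle g(x'-\bar x),x'-\bar x\rangle=\langle F(x')-F(\bar x),x'-\bar x\rangle\le0 .$$
The left side is nonnegative by monotonicity, so $x'-\bar x\in\mathcal T_F$. Since $g$ is invariant along $\mathcal T_F$, the maps $J$ and $g$ do not depend on the choice of $\bar x\in S$. One value of $k$ therefore serves all solutions.

Let $x$ be near $\bar x$ and let $x'$ be a solution nearest to $x$. By (2),
$$\langle x-\rho-x',\,F(x)-\rho-F(x')\rangle\le0 .$$
Together with Lemma 4.2, this yields
$$\begin{aligned}\kappa\|Q(x-\bar x)\|^{k+1}&\le\langle g(x-\bar x),x-\bar x\rangle=\langle F(x)-F(x'),x-x'\rangle\\&\le r(x)\big(\|x-x'\|+\|F(x)-F(x')\|\big)\le C\,r(x)\operatorname{dist}(x,S).\end{aligned}$$
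This is (ii). □

## 5. Global Error Bounds

We now combine the local estimate with the growth of $r$ at infinity.

**Theorem 5.1.** *Suppose the SCCP has order at most $N$. If $F$ is an $R_0^s$-function, then there is $\kappa>0$ such that*
$$\operatorname{dist}(x,S)\le\kappa\big(r(x)+r(x)^{1/N}\big)\qquad\text{for all }x\in\mathbb V.\tag{11}$$
*Conversely, if $S$ is bounded and (11) holds, then $F$ is an $R_0^s$-function.*

*Proof.* Let $F$ be an $R_0^s$-function. By Lemma 2.2, $\operatorname{dist}(x,S)\le2\|x\|\le Cr(x)$ outside some ball. Inside the ball, Theorem 4.3 applies.

Conversely, if $S$ is bounded and (11) holds, then $\|x\|-C\le\kappa(2r(x)+1)$ for all $x$. Lemma 2.2 shows that $F$ is an $R_0^s$-function. □

By Theorem 4.4(a), the case $N=1$ contains [11, Theorem 5.3]. Theorem 4.4(b) gives the following result, which makes no regularity assumption at the solutions.

**Corollary 5.2.** *Let $F$ be a monotone polynomial $R_0^s$-function of degree at most $k$, where $k\ge1$. Then (11) holds with*
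$$N=(k+1)2^s-1,\qquad s=\min\{d,\dim\mathcal T_F\}.$$
*Moreover, $\operatorname{dist}(x,S)\le\kappa(\psi(x)^{1/2}+\psi(x)^{1/(2N)})$ on $\mathbb V$ for $\psi=\psi_{\rm FB}$, and for $\psi=\psi_{\rm MS}$ with parameter greater than one.*

In particular, the corollary covers every SCLCP in which $L$ is monotone and has the $R_0$-property, meaning that the problem with $q=0$ has only the zero solution. Indeed, homogeneity then gives $r(x)\ge\kappa\|x\|-\|q\|$. In this case $N=2^{s+1}-1$ with $s=\min\{d,\dim\ker(L+L^*)\}$.

The $R_0^s$ condition can be weakened to boundedness of $S$ if the complementarity gap is added to the residual. This device comes from the theory of monotone linear problems [9, 10].

**Theorem 5.3.** *Let $F$ be a monotone polynomial mapping of degree at most $k$, where $k\ge1$, and suppose that $S$ is bounded. With $N$ as in Corollary 5.2, there is $\kappa>0$ such that*
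$$\operatorname{dist}(x,S)\le\kappa\big(r(x)^{1/N}+r(x)+\max\{\langle x,F(x)\rangle,0\}\big)\qquad\text{for all }x\in\mathbb V.$$

*Proof.* The sum of $F$ and the normal cone mapping of $\mathcal K$ is maximal monotone, and its zero set is $S$. A maximal monotone mapping with a nonempty bounded zero set has $0$ in the interior of its range (apply [16, Corollary 12.38] to the inverse). Normal vectors to $\mathcal K$ lie in $-\mathcal K$, so $F(a)\succeq\eta e$ for some $a\in\mathcal K$ and $\eta>0$. By (2), (J1) and monotonicity,
$$\kappa\|x\|-Cr(x)\le\langle x,F(a)\rangle+\langle a,F(x)\rangle\le\langle x,F(x)\rangle+\langle a,F(a)\rangle .$$
This proves the bound outside a large ball. Theorem 4.3 proves it inside. □

We next show that the exponent cannot be improved. The construction adapts Sturm's chain of squares [18, Example 2] to an arbitrary symmetric cone.

**Theorem 5.4.** *Let $\mathcal K$ be any symmetric cone, let $k\ge1$ be odd, and let $s\in\{0,\dots,d\}$. There is a monotone polynomial $R_0^s$-function $F$ of degree $k$ with $\dim\mathcal T_F=s$ and a unique solution $\bar x$, for which $\operatorname{dist}(x,S)\le Cr(x)^\gamma$ fails near $\bar x$ for every $C$ and every $\gamma>1/N(k,s)$.*

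*Proof.* We first construct a point $\bar x$, a subspace $\mathcal T$ of dimension $s$, and an arc $x(t)$ in $\mathcal K$ such that
$$\mathcal T\cap\mathcal K=\{0\},\qquad(\bar x+\mathcal T)\cap\mathcal K=\{\bar x\},\tag{12}$$
$$\kappa t\le\|x(t)-\bar x\|\le Ct,\qquad Q(x(t)-\bar x)=O(t^{2^s}).\tag{13}$$
For $s=0$, take $\bar x=0$, $\mathcal T=\{0\}$ and $x(t)=te$.

For $s\ge1$, fix a Jordan frame in each simple factor. For each $i\ge2$, form a triple $(e_1,v,e_i)$ with $v\in\mathbb V_{1i}$ as in (J4). This gives $d$ triples in all. Choose $s$ of them and call them $(b_j,v_j,c_j)$, $j=1,\dots,s$. With $c_0:=0$, put
$$\bar x:=\sum_{j=1}^sb_j,\qquad\mathcal T:=\operatorname{span}\{v_j+c_{j-1}:1\le j\le s\},$$
$$x(t):=\sum_{j=1}^s\big(b_j+t^{2^{j-1}}v_j+t^{2^j}c_j\big)=\bar x+\sum_{j=1}^st^{2^{j-1}}(v_j+c_{j-1})+t^{2^s}c_s .$$
Then $\dim\mathcal T=s$, the arc lies in $\mathcal K$ by (J4), and (13) holds.

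To check (12), suppose that $u=\lambda\bar x+\sum_ja_j(v_j+c_{j-1})\in\mathcal K$ with $\lambda\in\{0,1\}$, and set $a_{s+1}:=0$. We have $\langle u,c_j\rangle=a_{j+1}\|c_j\|^2$. By (1), $a_{j+1}=0$ implies $a_j=0$. So all $a_j$ vanish, which proves (12).

Now define
$$f(x):=\frac{\|Q(x-\bar x)\|^{k+1}}{k+1},\qquad F(x):=\nabla f(x)=\|Q(x-\bar x)\|^{k-1}Q(x-\bar x).$$
Since $k$ is odd, $F$ is a monotone polynomial mapping of degree $k$. Lemma 4.2(a) gives $\mathcal T_F=\mathcal T$. The solutions are the minimizers of $f$ on $\mathcal K$, so $S=\{\bar x\}$ by (12).

Suppose that $\|x_n\|\to\infty$, $r(x_n)=o(\|x_n\|)$ and $x_n/\|x_n\|\to h$. By (2), $h\in\mathcal K$ and $\langle x_n-\rho_n,F(x_n)-\rho_n\rangle=0$. Dividing by $\|x_n\|^{k+1}$ and passing to the limit gives $Qh=0$, contrary to (12). So $F$ is an $R_0^s$-function by Lemma 2.2.

Finally, let $D_t:=\|x(t)-\bar x\|$ and $\lambda_t:=4f(x(t))/D_t^2$, which is positive by (12). Let $u_t$ minimize $f(u)+\lambda_t\|u-x(t)\|^2$ over $\mathcal K$. Comparison with $u=x(t)$ gives $\|u_t-x(t)\|\le D_t/2$. Hence $u_t\to\bar x$ and $\operatorname{dist}(u_t,S)\ge\kappa t$. The optimality condition reads
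$$u_t=\big(u_t-F(u_t)-2\lambda_t(u_t-x(t))\big)_+ .$$
Since the projection is nonexpansive, (13) gives
$$r(u_t)\le2\lambda_t\|u_t-x(t)\|\le\frac{4f(x(t))}{D_t}=O\big(t^{(k+1)2^s-1}\big).$$
This excludes every exponent $\gamma>1/N(k,s)$. □

Restricting to odd $k$ loses nothing, because a nonconstant monotone polynomial mapping has odd degree. To see this, note that its leading homogeneous part $g$ is monotone. If the degree were even, $\langle g(h),h\rangle$ would be odd and nonnegative, hence zero. Lemma 4.2(a), applied to $g$ at the origin, would then force $g=0$.

The last example shows that Theorem 3.4 depends on complementarity: the exponent $2^{-d}$ can fail for the linear system that describes $S$.

**Example 5.5.** Let $\mathbb V$ be the real symmetric $3\times3$ matrices, so that $d=2$, and let
$$F(X)=\begin{bmatrix}X_{11}-1&0&0\\0&-2X_{23}&X_{22}\\0&X_{22}&1+X_{33}\end{bmatrix}.$$
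Then $\langle F'(X)H,H\rangle=H_{11}^2+H_{33}^2$, so $F$ is monotone. The matrix $\bar X=\operatorname{diag}(1,0,0)$ is a solution. Solutions differ by elements of $\mathcal T_F$, and it follows that $S$ is described by
$$X\succeq0,\qquad F(X)\succeq0,\qquad X_{11}=1,\qquad X_{33}=0 .$$
These conditions give in turn $X_{13}=X_{23}=0$, $X_{22}=0$ and $X_{12}=0$. Thus $S=\{\bar X\}$.

Let $X(t)=vv^{T}$ with $v=(1,t,-t^3/2)^T$. It satisfies the first three conditions and violates the last by $t^6/4$, while $\|X(t)-\bar X\|\ge t$. So this system has no error bound with exponent above $1/6$, although every feasible system over a single copy of the cone has one with exponent $1/4$. The natural residual nevertheless gives a local bound with exponent $1/7$, by Theorems 4.3 and 4.4. This equals the worst-case exponent for self-adjoint monotone $L$.

## 6. Concluding Remarks

We have extended the global error bound of [11] to a class of problems with degenerate and nonisolated solutions. For monotone polynomial mappings, we have found the exact worst-case exponent on every symmetric cone. It depends only on the degree and on the ranks of the simple factors.

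Monotonicity cannot simply be omitted from Corollary 5.2. On $\mathbb R^n_+$, take odd $k\ge3$ and the standard chain $F_i(x)=(x_i-1)^k-(x_{i+1}-1)$ with $x_{n+1}:=1$. This is an $R_0^s$-function, by the argument used in Theorem 5.4, and $(1,\dots,1)$ is an isolated solution. The points $x_i=1+t^{k^{i-1}}$ show that no exponent above $k^{-n}$ is valid.

Our proofs give no estimate of the constants. It would be useful to have explicit ones, as in [12] for feasibility problems.

## REFERENCES

[1] M. Baes and H. Lin, *A Lipschitzian error bound for monotone symmetric cone linear complementarity problem*, Optimization, **64** (2015), 2395–2416.

[2] E. G. Belousov and D. Klatte, *A Frank–Wolfe type theorem for convex polynomial programs*, Computational Optimization and Applications, **22** (2002), 37–48.

[3] S.-J. Bi, S.-H. Pan and J.-S. Chen, *The same growth of FB and NR symmetric cone complementarity functions*, Optimization Letters, **6** (2012), 153–162.

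[4] J. Bochnak, M. Coste and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.

[5] B. Chen, *Error bounds for $R_0$-type and monotone nonlinear complementarity problems*, Journal of Optimization Theory and Applications, **108** (2001), 297–316.

[6] J. Faraut and A. Korányi, "Analysis on Symmetric Cones," Oxford University Press, New York, 1994.

[7] G. Li, B. S. Mordukhovich, T. T. A. Nghia and T. S. Pham, *Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates*, Mathematical Programming, **168** (2018), 313–346.

[8] B. F. Lourenço, *Amenable cones: error bounds without constraint qualifications*, Mathematical Programming, **186** (2021), 1–48.

[9] O. L. Mangasarian and J. Ren, *New improved error bounds for the linear complementarity problem*, Mathematical Programming, **66** (1994), 241–255.

[10] O. L. Mangasarian and T.-H. Shiau, *Error bounds for monotone linear complementarity problems*, Mathematical Programming, **36** (1986), 81–89.

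[11] X.-H. Miao and J.-S. Chen, *Error bounds for symmetric cone complementarity problems*, Numerical Algebra, Control and Optimization, **3** (2013), 627–641.

[12] M. Nishijima, G. Li and B. F. Lourenço, *Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness*, arXiv:2608.09013, 2026.

[13] J. S. Pang and L. Qi, *Nonsmooth equations: Motivation and algorithms*, SIAM Journal on Optimization, **3** (1993), 443–465.

[14] T. S. Pham and C. H. Nguyen, *Complementary problems with polynomial data*, arXiv:1908.00332, 2019.

[15] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Mathematical Programming Study, **14** (1981), 206–214.

[16] R. T. Rockafellar and R. J.-B. Wets, "Variational Analysis," Springer, Berlin, 1998.

[17] S. Sremac, H. J. Woerdeman and H. Wolkowicz, *Error bounds and singularity degree in semidefinite programming*, SIAM Journal on Optimization, **31** (2021), 812–836.

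[18] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization, **10** (2000), 1228–1248.

[19] J. J. Ye and J. Zhou, *Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems*, Mathematical Programming, **171** (2018), 361–395.
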